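\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The loss probability of the $GI/M/1/n$ queue for large $n$:\\
a proof by a geometric series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Abramov's theorem on the loss
probability of the $GI/M/1/n$ queue as $n\to\infty$. The theorem covers all
loads, with a finite second moment of the interarrival time required at
load~1. A geometric series replaces the renewal and Tauberian theorems. An
elementary inequality also gives Abramov's heavy-traffic results, for bounded
third and convergent second moments. At load~1 with a finite third moment, it
improves his remainder $O(n^{-2}\log n)$ to $O(n^{-2})$.
\end{abstract}

\section{Introduction}

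In the $GI/M/1/n$ queue, let the interarrival time have distribution function
$A$, mean $1/\lambda\in(0,\infty)$ and transform
$\alpha(s)=\int_0^\infty e^{-sx}\,dA(x)$. The service rate is $\mu$, and there
is room for $n\ge1$ customers, counting the one in service. Write
$\rho=\lambda/\mu$ and $\rho_k=\int_0^\infty(\mu x)^k\,dA(x)$, and let $p_n$ be
the stationary probability that an arriving customer is lost.

The number $X$ of potential service completions between two arrivals satisfies
\[
r_j=\mathsf P(X=j)=\int_0^\infty e^{-\mu x}\frac{(\mu x)^j}{j!}\,dA(x)>0,
\qquad \mathsf E\binom Xk=\frac{\rho_k}{k!}.
\]
Its generating function $r(z)=\alpha(\mu-\mu z)$ is strictly convex on $[0,1]$,
with $r(0)>0$, $r(1)=1$ and $r'(1-)=1/\rho$. Hence the least root $\sigma$ of
$r(z)=z$ in $[0,1]$ is positive, and $\sigma<1$ exactly when $\rho<1$.

Miyazawa \cite{Mi} expressed $p_n$ through a generating function. Its behavior
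for large $n$ was studied by Baiocchi \cite{Ba}, Choi and Kim \cite{CK}, and
Choi, Kim and Wee \cite{CKW}. Abramov \cite{Ab} shortened and extended the
analysis by combining Miyazawa's formula with a theorem of Tak\'acs
\cite[pp.~22--23]{Ta}, two Tauberian theorems of Postnikov \cite{Po} and an
expansion of Subhankulov \cite{Su}. See \cite{Ab2} for a survey of this method
and \cite{Wh} for related heavy-traffic limits.

We prove the main theorem of \cite{Ab}, Theorem 3.1, and the four theorems that
follow it there, without using any of these results. The numbering of the
theorems is that of \cite{Ab}. The delicate point is the remainder
$o(\sigma^{2n})$ for $\rho<1$, which amounts to the convergence of a renewal
sequence. We obtain this convergence by moving a zero of a power series from
$1$ to $1+c$. The resulting series is within distance less than~1 of the
constant~1 in the $\ell^1$ norm, so a geometric series inverts it.

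\section{Auxiliary results. A geometric series}

For a power series $a(z)=\sum_{j\ge0}a_jz^j$ put $\|a\|=\sum_j|a_j|$. Then
$\|ab\|\le\|a\|\,\|b\|$.

In this section $f_0,f_1,\dots$ are \emph{positive} numbers with sum~1. Put
$t_j=\sum_{i>j}f_i$, and assume that $m=\sum_jt_j=\sum_jjf_j$ is finite. The
generating functions satisfy $1-f(z)=(1-z)t(z)$. Define $u_0,u_1,\dots$ by
\begin{equation}\label{u}
u(z)=\sum_{k\ge0}u_kz^k=\frac1{1-f(z)}.
\end{equation}

The first lemma is a case of the Erd\H os--Feller--Pollard theorem \cite{EFP}.
It is the only auxiliary result needed for the main theorem.

\begin{lemma}\label{limit}
As $n\to\infty$, $u_n\to1/m$.
\end{lemma}

\begin{proof}
Choose $N$ with $\sum_{j\le N}t_j>\sum_{j>N}t_j$, and then $c>0$ with
$ct_j\le f_j$ for all $j\le N$. The series $g=f-ct$ satisfies
\[
\|g\|\le\sum_{j\le N}(f_j-ct_j)+\sum_{j>N}(f_j+ct_j)<1.
\]
Since $1-g(z)=(1+c-z)t(z)$, we have
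\[
(1-z)u(z)=\frac1{t(z)}=(1+c-z)\sum_{k\ge0}g(z)^k .
\]
The right side has finite norm. So the coefficients of $(1-z)u(z)$ are
absolutely summable, and their sum is $1/t(1)=1/m$. Their partial sums are the
numbers $u_n$.
\end{proof}

The second lemma serves for the refinements at and near load~1.

\begin{lemma}\label{bound}
For $0<s\le1$ and $n\ge1$,
\[
0\le t(s)\sum_{k<n}u_ks^k-\sum_{k<n}s^k\le\frac{s^n}{t_0}\sum_jjt_j .
\]
\end{lemma}

\begin{proof}
By \eqref{u}, $t_0u_0=1$ and $t_0u_k=\sum_{j=1}^kf_ju_{k-j}$ for $k\ge1$.
Induction gives $0\le u_k\le1/t_0$. From $t(z)u(z)=1/(1-z)$ we get
$\sum_{j+k<n}t_ju_ks^{j+k}=\sum_{k<n}s^k$. The difference in the lemma is
therefore the sum of $t_ju_ks^{j+k}$ over the pairs with $k<n\le j+k$. For
each $j$ there are at most $j$ such terms, and each lies between $0$ and
$t_js^n/t_0$.
\end{proof}

\section{The main results on the loss probability}

We begin with an exact formula. The number $V$ of free places found by an
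arriving customer forms an irreducible Markov chain on $\{0,\dots,n\}$, with
transitions $V\mapsto\min\{(V-1)^++X,\,n\}$. Its stationary distribution
function $F_k=\mathsf P(V\le k)$ thus satisfies $F_0=p_n$, $F_n=1$ and
\begin{equation}\label{rec}
F_k=\sum_{j=0}^kr_jF_{k+1-j},\qquad 0\le k<n.
\end{equation}
The series $Q(z)=1+z/(r(z)-z)$ has $Q_0=1$ and $zQ=r\cdot(Q-1)$, so its
coefficients obey the same recurrence. As $r_0>0$, the recurrence determines a
solution from its initial term. Hence $F_k=p_nQ_k$ for $k\le n$, and
$1/p_n=Q_n$. This is Miyazawa's formula.

Next divide out the root $\sigma$. We have
\begin{equation}\label{fact}
r(z)-z=(\sigma-z)(1-f(z)),\qquad
f(z)=\frac{r(z)-r(\sigma)}{z-\sigma}
=\sum_{i\ge1}r_i\sum_{j<i}\sigma^{i-1-j}z^j .
\end{equation}
All coefficients of $f$ are positive. If $\rho<1$, then $f(1)=1$ and
$f(\sigma)=r'(\sigma)$. If $\rho\ge1$, then $f(1)=\mathsf EX=1/\rho$. For
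every load put $u=1/(1-f)$, as in \eqref{u}. Then $Q(z)=1+zu(z)/(\sigma-z)$,
and therefore
\begin{equation}\label{exact}
\frac1{p_n}=\sum_{k<n}u_k\sigma^{k-n}.
\end{equation}

\begin{theorem}\label{main}
Let $n\to\infty$. If $\rho<1$, then, with $\kappa=1+\mu\alpha'(\mu-\mu\sigma)$,
\begin{equation}\label{sub}
p_n=\frac{(1-\rho)\kappa\sigma^n}{1-\rho-\rho\kappa\sigma^n}+o(\sigma^{2n}).
\end{equation}
If $\rho=1$ and $\rho_2<\infty$, then $np_n\to\rho_2/2$.
If $\rho>1$, then $p_n\to(\rho-1)/\rho$.
\end{theorem}

\begin{proof}
Let $\rho<1$. By \eqref{fact}, $(z-\sigma)t(z)=(z-r(z))/(1-z)$. Letting
$z\uparrow1$ shows, by monotone convergence, that $m$ is finite and
\begin{equation}\label{mean}
(1-\sigma)m=\frac{1-\rho}{\rho}.
\end{equation}
Also $\kappa=1-f(\sigma)>0$, so $u(\sigma)=1/\kappa$. Now \eqref{exact} and
Lemma~\ref{limit} give
\[
\frac1{p_n}=\frac{u(\sigma)}{\sigma^n}-\sum_{j\ge0}u_{n+j}\sigma^j=D_n+o(1),
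\qquad D_n=\frac1{\kappa\sigma^n}-\frac{\rho}{1-\rho}.
\]
Hence $p_n=1/D_n+o(D_n^{-2})$, which is \eqref{sub}.

Let $\rho=1$ and $\rho_2<\infty$. Then $\sigma=1$ and
$m=\sum_jjf_j=\mathsf E\binom X2=\rho_2/2$. By \eqref{exact}, $1/(np_n)$ is the
average of $u_0,\dots,u_{n-1}$, which tends to $2/\rho_2$ by Lemma~\ref{limit}.

Let $\rho>1$. Then $\sigma=1$ and $\|f\|=1/\rho<1$, so $u=\sum_kf^k$ has finite
norm. By \eqref{exact}, $1/p_n\to u(1)=\rho/(\rho-1)$.
\end{proof}

For the refinements we record two bounds, valid whenever $\rho\le1$ and
$\rho_3<\infty$. Taking tails of the coefficients in \eqref{fact} gives
\[
t(z)=\sum_{i\ge2}r_i\sum_{\substack{a,j\ge0\\ a+j\le i-2}}\sigma^az^j .
\]
The inner sum runs over $\binom i2$ pairs, and over these pairs
$\sum a=\sum j=\binom i3$. Thus $\sum_jjt_j\le\rho_3/6$. Since
$\sigma^{a+j}\ge1-(a+j)(1-\sigma)$, we also get
\begin{equation}\label{tsigma}
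\frac{\rho_2}2-(1-\sigma)\frac{\rho_3}3\le t(\sigma)\le m\le\frac{\rho_2}2 .
\end{equation}
By \eqref{fact} at $z=0$ and Jensen's inequality,
$t_0=r_0/\sigma\ge e^{-1/\rho}$. Lemma~\ref{bound} with $s=\sigma$, together
with \eqref{exact}, now gives, for every $n\ge1$,
\begin{equation}\label{unif}
0\le\frac{t(\sigma)}{p_n}-\sum_{k=1}^n\sigma^{-k}\le\frac{e^{1/\rho}\rho_3}{6}.
\end{equation}

\begin{theorem}\label{third}
If $\rho=1$ and $\rho_3<\infty$, then for every $n\ge1$
\[
\frac{\rho_2}{2n+e\rho_3/3}\le p_n\le\frac{\rho_2}{2n}.
\]
In particular, $p_n=\rho_2/(2n)+O(n^{-2})$.
\end{theorem}

\begin{proof}
Put $\sigma=1$ and $t(1)=\rho_2/2$ in \eqref{unif}.
\end{proof}

\begin{theorem}\label{incr}
If $\rho=1$ and $\rho_2<\infty$, then $1/p_{n+1}-1/p_n\to2/\rho_2$ as
$n\to\infty$.
\end{theorem}

\begin{proof}
By \eqref{exact} the difference equals $u_n$. Apply Lemma~\ref{limit} with
$m=\rho_2/2$.
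\end{proof}

In the last two theorems $A$ and $\mu$ may depend on $n$.

\begin{theorem}\label{heavy}
Let $\rho=1-\epsilon$ with $\epsilon=\epsilon(n)>0$. Suppose that, as
$n\to\infty$, $\rho_3$ stays bounded, $\rho_2\to\widetilde\rho_2$ and
$n\epsilon\to C\in(0,\infty)$. Then
\[
p_n=\frac{\epsilon\,e^{-2C/\widetilde\rho_2}}{1-e^{-2C/\widetilde\rho_2}}\,[1+o(1)].
\]
\end{theorem}

\begin{proof}
We allow $C=0$ until the last step. Note that $\widetilde\rho_2\ge1$, because
$\rho_2\ge\rho^{-2}$. Since $m\ge t_0\ge e^{-1/\rho}$, \eqref{mean} shows that
$\sigma\to1$. By \eqref{tsigma}, both $t(\sigma)$ and $m$ tend to
$\widetilde\rho_2/2$. Then \eqref{mean} gives
$n(1-\sigma)\to b=2C/\widetilde\rho_2$, so that $\sigma^{-k}=e^{bk/n}+o(1)$
uniformly for $1\le k\le n$. Dividing \eqref{unif} by $n$, we obtain
\begin{equation}\label{integral}
\frac1{np_n}\longrightarrow\frac2{\widetilde\rho_2}\int_0^1e^{bx}\,dx .
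\end{equation}
For $C>0$ the limit is $(e^b-1)/C$, so $p_n\sim\epsilon/(e^b-1)$, as claimed.
\end{proof}

\begin{theorem}\label{zero}
Under the assumptions of Theorem~\ref{heavy}, but with $n\epsilon\to0$,
\[
p_n=\frac{\widetilde\rho_2}{2n}+o\Big(\frac1n\Big).
\]
\end{theorem}

\begin{proof}
This is \eqref{integral} with $b=0$.
\end{proof}

\section{Discussion}

Theorems \ref{main}, \ref{incr}, \ref{heavy} and \ref{zero} have the same
hypotheses and conclusions as in \cite{Ab}. As explained there,
Theorems~\ref{main} and~\ref{incr} can also be obtained from \cite{CK,CKW},
whose methods are those of complex analysis. Theorem~\ref{third} removes a
factor $\log n$ from the remainder in \cite{Ab} and makes the constant
explicit. The heavy-traffic theorems are derived in \cite{Ab} from an expansion
for fixed $A$ and $\mu$. Inequality \eqref{unif} supplies the uniformity needed
when these vary with $n$.

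The algebra leading to \eqref{exact} is classical. The chain of free places is
the usual $M/G/1$-type dual of the queue; it is used for this problem in
\cite{Ki}. Recurrence \eqref{rec} is that of Tak\'acs \cite{Ta} and of the scale
function of a skip-free random walk \cite{AV}, and \eqref{fact} is the
Wiener--Hopf factorization of that walk. Lemma~\ref{bound} is a weighted form
of the standard overshoot estimate for a renewal function; compare Lorden
\cite{Lo}.

The simplification lies in the proof of Lemma~\ref{limit}, which does the work
that \cite{Ab} leaves to cited theorems. One familiar route to this limit shows
that $t$ has no zero in the closed unit disk and then applies either Wiener's
$1/f$ theorem \cite{EFP} (see \cite{Ne} for a short proof of that theorem) or
the Riemann--Lebesgue lemma \cite{Ko}. Other routes use extremal subsequences
\cite{EFP} or a coupling \cite{Li}. Here the single inequality $\|f-ct\|<1$
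replaces these steps. It even gives $\sum_n|u_{n+1}-u_n|<\infty$, the
conclusion usually drawn from Wiener's theorem.

Multiplying a series with decreasing coefficients by a linear factor is the
device behind the Enestr\"om--Kakeya theorem. The condition $ct_j\le f_j$ is a
lower bound on a hazard rate, and Berenhaut and Lund \cite{BL} use hazard rates
to obtain geometric convergence of renewal sequences. Imposed for all $j$, the
condition would force an exponential tail. The observation used here is that it
is needed only on an initial segment carrying more than half of $\sum_jt_j$, so
that a finite mean suffices. We do not know an earlier source for this step.

\end{document}
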